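# One Mislabeled Point and One Eigenvector: A Short, Corrected Proof of the Advantage of Self-Supervised Learning under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers built on self-supervised learning (SSL) often tolerate wrong labels. The main theorem of Xu et al. (2025) explains this in a planar model: supervised learning has accuracy at most $9/16+2d/(3n)$, whereas SSL has accuracy at least $1-2e^{-n/128}$. We show that the second bound is false as stated, so the theorem has no proof at full strength. The SSL accuracy in that model converges to $4047/4096\approx0.988$. We then give a short, elementary proof of a corrected theorem. The supervised bound holds in expectation with the smaller term $1/(n+1)$, and the SSL bound holds with its original constants once the two classes are moved apart. We also give a proof of a few lines of their other theorem, on gradient alignment, in a stronger form.

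## 1 Introduction

A common way to learn from noisy labels is to compute a representation without labels and then fit a linear classifier on it. Theorem 3.1 of Xu et al. (2025) compares this procedure with logistic regression on the raw inputs. For $n$ samples in dimension $d$, it asserts that the clean test accuracies satisfy

$$A_{\rm SL}\le \frac9{16}+\frac{2d}{3n}, \tag{1}$$

$$A_{\rm SSL}\ge 1-2e^{-n/128}. \tag{2}$$

Both accuracies depend on the training sample, so these bounds must be read in expectation or with some probability.

The published proof of (2) drops a cross moment that is not zero, and (2) fails under both readings. The qualitative conclusion survives and has a simple proof. Our contributions are the following.

- We prove a sharper form of (1) by looking at a single mislabeled sample. The argument applies to every linear classifier that fits the noisy labels.
- We find the exact limit of $A_{\rm SSL}$, which disproves (2). We then prove (2), with the same constants, after changing one endpoint in the data distribution.
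- We prove Theorem 6.1 of Xu et al. at full strength, without its Gaussian assumption.

## 2 Related Work

**SSL under label noise.** The model and the comparison are due to Xu et al. (2025). We know of no other proof or correction of their theorem. Their argument uses a covering lemma, the maximum-margin theorem of Soudry et al. (2018), a four-case geometric analysis, the Eckart–Young–Mirsky theorem and an asymptotic expansion. Xue et al. (2022) and Zhu et al. (2024) study linear classifiers on SSL features under label noise in different settings.

**Linear SSL.** The objective below and its reduction to principal components come from Liu et al. (2021). We rederive the rank-one case.

**Classical techniques.** Our supervised bound adapts the empty-strip argument of PAC learning (Blumer et al., 1989). The exponential-moment bound starts from the convexity step of Hoeffding (1963), and the sign of the eigenvector is found by Perron's argument. The behavior of the mean of $\tilde yx$ under symmetric noise, which we use in Section 5, is well known (van Rooyen et al., 2015; Patrini et al., 2016).

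Our proofs use no lemma of Xu et al. and no implicit-bias theorem. The only outside results needed are Hoeffding's inequality and the law of large numbers.

## 3 Analysis of the Motivating Example

Let $e_1,e_2\in\mathbb R^d$ be orthonormal. Draw independently a uniform label $y\in\{\pm1\}$ and

$$\zeta\sim\mathcal U_{[a,4]},\qquad \xi\sim\mathcal U_{[-7/4,\,9/4]},$$

where $0\le a<4$. The input and its noisy label are

$$x=y(\zeta e_1+\xi e_2),\qquad \tilde y=\beta y,\qquad \beta=\operatorname{sign}\xi .$$

**The model of Xu et al. is the case $a=0$.** They write the two intervals as $[0,b]$ and $[-m,b-m]$. Their noise rate of $43.75\%$ forces $m/b=7/16$, and rescaling the inputs does not affect the results below, so we take $b=4$. These values also give the constant $\mathbb E[\zeta^2-\xi^2]=63/16$ used in their proof.

Given $n$ independent samples, supervised learning minimizes

$$\mathcal L(\omega)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-\tilde y_i\omega^\top x_i}\bigr).$$

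SSL first computes

$$W_{\rm SSL}\in\arg\min_{W\in\mathbb R^{1\times d}}\ -\hat{\mathbb E}\bigl[(x+\gamma)^\top W^\top W(x+\gamma')\bigr]+\tfrac12\|W^\top W\|_F^2, \tag{3}$$

where $\hat{\mathbb E}$ averages over the sample and over independent $\gamma,\gamma'\sim\mathcal N(0,I)$. It then minimizes $\mathcal L(\theta W_{\rm SSL}^\top)$ over $\theta\in\mathbb R$.

We allow any training method that drives these two logistic losses to their infima. Gradient descent with a small constant step does so (Appendix A). Let $\tilde\omega$ and $\tilde\theta$ be limit points of the normalized iterates. For a fresh pair $(x,y)$, put

$$A_{\rm SL}=\Pr_{(x,y)}[\operatorname{sign}(\tilde\omega^\top x)=y],\qquad A_{\rm SSL}=\Pr_{(x,y)}[\operatorname{sign}(\tilde\theta W_{\rm SSL}x)=y].$$

**Theorem 3.1.** *The following hold for all $n\ge1$ and $d\ge2$.*

*(i) For every $a$ and every $\varepsilon\in[0,1]$, we have $\Pr[A_{\rm SL}>9/16+\varepsilon]\le(1-\varepsilon)^n$. Consequently,*

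$$\mathbb E A_{\rm SL}\le\frac9{16}+\frac1{n+1}\le\frac9{16}+\frac{2d}{3n}.$$

*(ii) If $a\ge3$, then $A_{\rm SSL}=1$ with probability at least $1-2e^{-n/128}$. In particular, $\mathbb EA_{\rm SSL}\ge1-2e^{-n/128}$.*

*(iii) If $a=0$, then for $0<\varepsilon\le1/8$,*

$$\Pr\Bigl[\Bigl|A_{\rm SSL}-\frac{4047}{4096}\Bigr|>\frac{\varepsilon}{10}\Bigr]\le4e^{-n\varepsilon^2/18}.$$

**Remark (the supervised bound).** Part (i) gives (1) in expectation, and also with probability at least $1-e^{-2d/3}$. The published proof takes $n=d^{10}$ and ends with the larger excess $2/(3\sqrt n)$.

When its right side is below $1$, (1) cannot hold almost surely. With positive probability, all ratios $\xi_i/\zeta_i$ lie in an arbitrarily short interval $(0,\delta)$. Gradient descent from zero then produces positive combinations of the vectors $\zeta_ie_1+\xi_ie_2$, and these have accuracy arbitrarily close to $1$.

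**Remark (the SSL bound).** Take $\varepsilon=1/10$ in (iii). For every $n\ge4000$, the SSL error in the original model exceeds $10^{-3}$ with probability above $1/2$, and this probability tends to $1$. Bound (2) would put the error below $10^{-13}$. So (2) fails both in expectation and with high probability, and part (ii) recovers it only for a modified model. In the original model SSL still has a large advantage, asymptotically $98.8\%$ against at most $56.25\%$.

Theorem 3.1 is proved in Appendix A.

## 4 What SSL Learns

Two sample sums control the orientation of the SSL classifier, and one quadratic determines its slope. Define

$$G=\Bigl\{\sum_i\zeta_i\xi_i>0\ \text{ and }\ \sum_i\zeta_i\beta_i>0\Bigr\},\qquad h(\tau)=\frac1n\sum_i(\zeta_i+\tau\xi_i)(\tau\zeta_i-\xi_i).$$

**Proposition 4.1.** *On $G$, the vector $\tilde\theta W_{\rm SSL}^\top$ is a positive multiple of $e_1+te_2$ for some $t>0$, and $h(\tau)$ has the sign of $\tau-t$ for all $\tau\ge0$. Moreover, $\Pr[G^c]\le2e^{-n/200}$ for every $a$, and $\Pr[G^c]\le2e^{-n/128}$ for $a\ge3$.*

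**Remark.** For $a=0$, the vector $z=(\zeta,\xi)^\top$ has mean $\nu=(2,\tfrac14)^\top$ and covariance $\frac43I$. Hence

$$\mathbb E[zz^\top]=\tfrac43I+\nu\nu^\top,$$

and the top eigenvector is $\nu$. SSL therefore learns the direction $e_1+\frac18e_2$ of the class mean, and not $e_1$ as Proposition 4.1 of Xu et al. states. The error is in the last line of their expansion of $e^\top Me$ in their Appendix B, which discards $2pq\,\mathbb E[\zeta\xi]$ although $\mathbb E[\zeta\xi]=1/2$. When $a=0$, the tilted decision boundary cuts a small triangle off each class. When $a\ge3$, it passes between the classes.

## 5 Cluster Structure and Gradient Alignment

The second theorem of Xu et al. concerns a different model. The pairs $(x_i,y_i)$ are i.i.d., and $y_ix_i$ has mean $\mu\ne0$ and covariance $\Sigma$. Their Gaussian mixture is a special case. Each label is flipped independently with probability $r\in(0,1/2)$.

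As in their proof, the classifier starts at $\omega_0=0$. Let $C_n$ be the cosine between $-\nabla\mathcal L(0)$ and $\mu$, with $C_n=0$ if the gradient vanishes.

**Theorem 5.1.** *We have $C_n\to1$ almost surely, and*

$$\mathbb E[1-C_n]\le\frac{2}{n(1-2r)^2}\Bigl(\frac{\operatorname{Tr}\Sigma}{\|\mu\|^2}+4r(1-r)\Bigr). \tag{4}$$

*In particular, for every $c>0$, almost surely for all large $n$,*

$$C_n\ge(1-2r)\sqrt{\frac{\|\mu\|^2}{c\operatorname{Tr}\Sigma+\|\mu\|^2}}. \tag{5}$$

**Remark.** Inequality (5) is Theorem 6.1 of Xu et al. without its $o(n^{-1/3})$ remainder. The limiting alignment is always perfect, and tighter or more distant clusters improve the finite-sample bound (4). The proof is in Appendix B.

## 6 Conclusion

In the motivating example, fitting one well-placed wrong label already limits supervised accuracy to about $9/16$. SSL finds the direction of the class mean and uses the labels only to choose a sign. Its accuracy tends to $4047/4096$ when the classes touch, and equals $1$ with high probability when they are well separated.

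## References

- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- H. Liu, J. Z. HaoChen, A. Gaidon, and T. Ma. Self-supervised learning is more robust to dataset imbalance. arXiv:2110.05025, 2021.
- G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. arXiv:1602.02450, 2016.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 2018.
- B. van Rooyen, A. K. Menon, and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. arXiv:1505.07634, 2015.
- P. Xu, L. Yi, G. Xu, X. Chen, I. McLeod, C. Ling, and B. Wang. Uniform noise distribution and compact clusters: Unveiling the success of self-supervised learning in label noise. *Transactions on Machine Learning Research*, 2025.
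- Y. Xue, K. Whitecross, and B. Mirzasoleiman. Investigating why contrastive learning benefits robustness against label noise. *ICML*, 2022.
- Y. Zhu, J. Zhang, A. Gangrade, and C. Scott. Label noise: Ignorance is bliss. *NeurIPS*, 2024.

## A Proofs for Theorem 3.1 and Proposition 4.1

We first recall the textbook reason that gradient descent drives the loss to its infimum. Each logistic loss $f$ is convex with an $L$-Lipschitz gradient for some $L$. For a step $0<\alpha\le1/L$ and any $v$,

$$f(w_{k+1})\le f(w_k)-\frac\alpha2\|\nabla f(w_k)\|^2\le f(v)+\frac{\|w_k-v\|^2-\|w_{k+1}-v\|^2}{2\alpha}.$$

The values $f(w_k)$ are nonincreasing, so summing gives $f(w_k)\le f(v)+\|w_0-v\|^2/(2\alpha k)$. Thus $f(w_k)\to\inf f$.

**Proof for Proposition 4.1**

*Direction.* Let $M=\frac1n\sum_ix_ix_i^\top$. The objective in (3) equals $-WMW^\top+\frac12\|W\|^4$. Its minimum over multiples of a unit vector $v$ is $-\frac12(v^\top Mv)^2$. Hence $W_{\rm SSL}^\top$ is a top eigenvector of $M$. It lies in the span of $e_1,e_2$, and we use coordinates in that plane.

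On $G$ we have $M_{12}>0$, so neither axis is an eigenvector. The two coordinates of a top eigenvector have the same sign, since otherwise taking absolute values would increase $v^\top Mv$. Thus $W_{\rm SSL}$ is a nonzero multiple of $(1,t)$ with $t>0$.

The quadratic $h(\tau)=(\tau,-1)M(1,\tau)^\top$ vanishes at $t$. Its leading coefficient is $M_{12}>0$, and $h(0)=-M_{12}<0$. So it has the sign of $\tau-t$ on $[0,\infty)$.

*Orientation.* Write $\theta W_{\rm SSL}=\phi\,(1,t)$, and let $\ell(\phi)$ be the logistic loss. On $G$,

$$-2n\,\ell'(0)=\sum_i\zeta_i\beta_i+t\sum_i|\xi_i|>0 .$$

By convexity, $\ell(\phi)\ge\ell(0)>\inf\ell$ for all $\phi\le0$. The iterates therefore eventually have $\phi>0$.

*Probability.* Let $\eta$ be either $\beta$ or $\min(4\xi/7,1)$. In both cases $\eta$ lies in $[-1,1]$, has mean $1/8$, and is independent of $\zeta$. If $G$ fails, then $\sum_i\zeta_i\eta_i\le0$ for one of these two choices.

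Define $u$ by $\tanh u=1/8$, so that $u\le\sinh u=1/\sqrt{63}$. Put $\lambda=u/\mathbb E\zeta$ and $\delta=(4-a)/(4+a)$. Then $\lambda\zeta-u$ is uniform on $[-u\delta,u\delta]$. Convexity in $\eta$ gives

$$\mathbb Ee^{-\lambda\zeta\eta}\le\mathbb E\Bigl[\cosh\lambda\zeta-\frac18\sinh\lambda\zeta\Bigr]=\sqrt{\frac{63}{64}}\;\mathbb E\cosh(\lambda\zeta-u)=\sqrt{\frac{63}{64}}\;\frac{\sinh u\delta}{u\delta}.$$

Since $\log(1-s)\le-s-s^2/2$ and $(\sinh s)/s\le e^{s^2/6}$ for $0<s<1$, this is at most $e^{-\kappa}$, where

$$\kappa=\frac1{128}+\frac1{16384}-\frac{\delta^2}{378}.$$

Markov's inequality and a union bound give $\Pr[G^c]\le2e^{-\kappa n}$. We always have $\delta\le1$, so $\kappa\ge1/200$. If $a\ge3$, then $\delta\le1/7$ and $\delta^2/378\le1/18522$, so $\kappa\ge1/128$. ∎

**Proof for Theorem 3.1**

*(i)* Almost surely $\tilde y_ie_2^\top x_i=|\xi_i|>0$ for all $i$, so $\inf\mathcal L=0$. Once the loss is below $(\log2)/n$, every noisy label is fitted. Hence $\tilde y_i\tilde\omega^\top x_i\ge0$ for all $i$.

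The slope $S=\xi/\zeta$ has a continuous distribution function $F$ with $F(0)=7/16$. The variables $U_i=F(S_i)$ are therefore independent and uniform on $[0,1]$. A test point is classified correctly exactly when its slope lies in the interval

$$I=\{s:\tilde\omega^\top(e_1+se_2)>0\}.$$

If $U_i<7/16$, then sample $i$ is mislabeled, so $S_i\notin I$. Then $I$ lies on one side of $S_i$, and

$$A_{\rm SL}\le\max(U_i,1-U_i)=1-U_i .$$

For $\varepsilon\le7/16$, the event $A_{\rm SL}>9/16+\varepsilon$ thus requires every $U_i$ to miss $[7/16-\varepsilon,\,7/16)$. This has probability $(1-\varepsilon)^n$. For larger $\varepsilon$ the event is empty. Integrating over $\varepsilon\in[0,1]$ gives the bound on $\mathbb EA_{\rm SL}$.

*(ii)* Here $\zeta>|\xi|$ on the whole support, so $h(1)=\frac1n\sum_i(\zeta_i^2-\xi_i^2)>0$. On $G$, Proposition 4.1 gives $0<t<1$. Hence $\zeta+t\xi>0$ on the whole support, and $A_{\rm SSL}=1$. Finally, $\Pr[G]\ge1-2e^{-n/128}$.

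*(iii)* Since $\mathbb E[\zeta\xi]=1/2$ and $\mathbb E[\zeta^2-\xi^2]=63/16$,

$$\mathbb Eh(\tau)=\tfrac12(\tau+8)\bigl(\tau-\tfrac18\bigr).$$

This is at most $-4\varepsilon$ at $\tau=\frac18-\varepsilon$, and at least $4\varepsilon$ at $\tau=\frac18+\varepsilon$. For $0\le\tau\le1/4$, each summand in $h(\tau)$ has absolute value at most $\frac12(1+\tau^2)(\zeta_i^2+\xi_i^2)<12$.

Hoeffding's inequality states that an average of $n$ independent variables in $[-B,B]$ deviates from its mean by at least $s$, in a given direction, with probability at most $e^{-ns^2/(2B^2)}$. So $h(\frac18-\varepsilon)<0<h(\frac18+\varepsilon)$ except with probability at most $2e^{-n\varepsilon^2/18}$. By Proposition 4.1, $G$ holds and $|t-\frac18|<\varepsilon$, except with probability at most

$$2e^{-n/200}+2e^{-n\varepsilon^2/18}\le4e^{-n\varepsilon^2/18}.$$

For such $t$, the misclassified set $\{\zeta+t\xi\le0\}$ is a right triangle with legs $7/4$ and $7t/4$, inside a rectangle of area $16$. Therefore

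$$A_{\rm SSL}=1-\frac{49t}{512}=\frac{4047}{4096}-\frac{49}{512}\Bigl(t-\frac18\Bigr).$$

The claim follows because $49/512<1/10$. ∎

## B Proof for Theorem 5.1

The vector $g=-2\nabla\mathcal L(0)=\frac1n\sum_i\tilde y_ix_i$ is an average of i.i.d. vectors with mean $v=(1-2r)\mu$. By the strong law of large numbers, $g\to v$ almost surely, so $C_n\to1$. The right side of (5) is a constant below $1$, which proves (5).

For $g\ne0$, the triangle inequality gives

$$1-C_n=\frac12\Bigl\|\frac g{\|g\|}-\frac v{\|v\|}\Bigr\|^2\le\frac{2\|g-v\|^2}{\|v\|^2},$$

and the resulting bound on $1-C_n$ also holds for $g=0$. Since $\mathbb E\|g-v\|^2=\bigl(\operatorname{Tr}\Sigma+4r(1-r)\|\mu\|^2\bigr)/n$, taking expectations gives (4). ∎
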